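# Linear Programs with Flexibility: Lower Bounds under Dependent Perturbations

Claude

*Autonomous unpublished manuscript*

A linear program with flexibility purchases a box of operating policies which must contain a feasible policy for every perturbation of the matrix. This paper determines how many linear inequalities are needed to describe such boxes when the uncertain coefficients form k independent blocks, on disjoint rows and columns, each ranging over a fixed rational polytope. Every polytope falls into one of three cases. In the first, the permanently feasible set of Friedman and Reklaitis is exact. In the second, an exact linear program exists, but in the worst case it enlarges the model by a factor $2^{\Theta(k)}$. In the third, none need exist, and accuracy ε costs a worst-case factor $(1/\varepsilon)^{\Theta(k)}$ once ε is below a constant times $k^{-4}$. Testing a given box is, respectively, polynomial, coNP-complete, and complete for the universal theory of the reals. One row balance crossing one column balance can already produce the third case.

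## SCOPE

The coefficients of a planning model are often known only within ranges and are tied together by material balances. Friedman and Reklaitis (1975a) proposed that the planner buy, along with a nominal policy, enough options to correct that policy once the true coefficients are known. For inequality constraints they required the options to reach one point which is feasible for all perturbations. They showed that the resulting problem is a linear program under independent, column dependent, and row dependent variations. In the first two cases it has only twice the original size.

A planner who observes the coefficients before correcting needs less than this. It is enough that each perturbation have its own feasible point within reach. This is the requirement which the same authors used for equality constraints (Friedman and Reklaitis, 1975b), and it will be called exact flexibility here. It can be much cheaper. The question addressed in this paper is for which dependencies the saving can be recovered by linear programming, and at what increase in problem size.

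## CONCLUSIONS AND SIGNIFICANCE

The question is answered for every fixed rational polytope P of block perturbations, with the blocks independent and on disjoint rows and columns. The answer depends only on how P responds to objectives $\pi Dy$, where $D\in P$ and the vectors π and y are nonnegative. Table 1 summarizes the results.

TABLE 1. WORST-CASE BEHAVIOR WITH k BLOCKS

| Type of P | Typical dependence | Growth in size of the linear program | Test of a given box |
|---|---|---|---|
| 1. Aligned | none, or rows only | constant factor | polynomial |
| 2. Flat, not aligned | a column balance | $2^{\Theta(k)}$ | coNP-complete; polynomial for fixed k |
| 3. Curved | crossing row and column balances | no exact program in general; $(1/\varepsilon)^{\Theta(k)}$ for accuracy $\varepsilon\le\varepsilon_0k^{-4}$ | ∀ℝ-complete; coNP-hard for k = 1 |

A polytope is curved when some such objective, with π and y positive, is maximized exactly on an edge whose direction has rank at least two. For every curved polytope there are models which have no exact semidefinite formulation either.

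Each lower bound holds for every polytope of the stated type. The size bounds rest on no complexity assumption. They apply to all formulations of the feasible set, with any auxiliary variables. The constants in the upper and lower exponents are not matched.

In the original treatment, column dependence is the simple case and row dependence requires iteration. For exact flexibility the order is reversed. When the two occur together, a grid of scenarios can be optimal up to a constant factor in the exponent. In particular, there is no analogue of the polyhedral approximation of second-order cones, whose size grows only as $\log(1/\varepsilon)$ (Ben-Tal and Nemirovski, 2001).

Earlier work on this subject has followed two main lines:

i) conditions under which a simple policy is exact

ii) difficulty of particular families of problems

Along the first line, Ben-Tal et al. (2004) proved that a single policy suffices when rows vary independently. Bertsimas et al. (2015) characterized its performance for packing problems. The condition called alignment below is the analogue of the simultaneous solvability which Grand-Clément et al. (2024) use for Markov decision processes. Case 1 is thus essentially known and is included for completeness. Leclère (2026) characterizes the exactness of affine policies when the recourse matrix is certain. Large decomposable programs like that of Case 2 appear, for special perturbation sets, in Friedman and Reklaitis (1975b). Rank-one dependence is also known to give piecewise linear solution sets in interval analysis (see Popova, 2014).

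Along the second line, Ben-Tal et al. (2004) noted that adjustable problems can be nonlinear and NP-hard. Awasthi et al. (2019) proved hardness under column-wise uncertainty. Recent complexity studies include Poss et al. (2026) and, for parametric matrices, Boveroux et al. (2026). Alefeld et al. (1998) obtained arbitrary semialgebraic sets as projections of solution sets of equations with dependent coefficients. In reductions of this kind the dependence is designed to suit the proof. Here it is prescribed, and only the nominal data and the number of blocks may be chosen. This viewpoint comes from the classification of real constraint problems (Bodirsky et al., 2012; Miltzow and Schmiermann, 2024). The contributions of this paper are the edge criterion and the lower bounds for every polytope which is not aligned.

## EXACT FLEXIBILITY

Let A be an $M\times N$ matrix and let

$$F(\delta A)=\{y\ge0:(A+\delta A)y\le b\}$$

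An uncertain right-hand side is treated as a column whose variable is fixed at one. A certain equation is treated as two inequalities. Data are rational unless stated otherwise.

Fix a polytope P of $m\times n$ arrays which has rational vertices and contains 0. In a *P-model with k blocks*, δA vanishes outside k submatrices of size $m\times n$, no two of which share a row or a column. On these it takes arbitrary values $D_1,\dots,D_k\in P$. The case k = 1 covers any one model with a polytope of perturbations. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ may depend on P.

A box $B=[l,u]$, with $0\le l\le u$, is *flexible* if it meets every $F(\delta A)$. Let Z be the set of flexible pairs $(l,u)$. With option costs $c^\pm\ge0$, the exact problem is

$$\begin{aligned}&\text{Minimize}&&cx+c^+z^++c^-z^-\\&\text{Subject to}&&x\in F(0),\quad z^\pm\ge0,\quad(x-z^-,\,x+z^+)\in Z\end{aligned}\tag{1}$$

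Let $F^*$ be the intersection of all the $F(\delta A)$, and let $Z^*$ be the set of boxes meeting $F^*$. The program of Friedman and Reklaitis (1975a) is equivalent to (1) with $Z^*$ in place of Z. The *flexibility test* is the problem of deciding, for a given model and box, whether the box is flexible.

A *formulation* of a set is a system of linear equations and inequalities, possibly with auxiliary variables, which projects onto that set. Its *size* is the number of inequalities. Every flexible box meets $F(0)$, so the feasible set of (1) maps linearly onto Z. Lower bounds for Z therefore apply to that set as well.

Let $Z_\varepsilon$ be defined like Z, with P replaced by $P+[-\varepsilon,\varepsilon]^{m\times n}$. An *ε-formulation* is a formulation of any set $Z'$ with

$$Z_\varepsilon\subset Z'\subset Z$$

It accepts only flexible boxes, and it accepts every box which tolerates a further error ε in each block entry.

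For nonnegative row vectors π of the appropriate lengths, define

$$h(\pi,y)=\max_{D\in P}\pi Dy,\qquad G(\pi,y)=\pi(Ay-b)+\sum_{r=1}^kh(\pi^r,y^r)$$

where the superscript r selects the rows or columns of block r. By separation, B meets $F(\delta A)$ exactly when $\min_{y\in B}\pi[(A+\delta A)y-b]\le0$ for all $\pi\ge0$. Maximize over δA and apply the minimax theorem. It follows that B is flexible exactly when

$$\min_{y\in B}G(\pi,y)\le0\quad\text{for all }\pi\ge0\tag{2}$$

Suppose that, for each $y\ge0$, the function $G(\cdot,y)$ is linear on a cone Π with finitely many generators. Since G is convex in y, the minimax theorem applies to convex combinations of the generators. Thus the inequality in (2) holds throughout Π exactly when

$$\text{some }y\in B\text{ satisfies }G(g,y)\le0\text{ for every generator }g\text{ of }\Pi\tag{3}$$

Note that the assumption $F^*\ne\emptyset$ made by Friedman and Reklaitis does not weaken the lower bounds below. Subtracting a new variable $y_{N+1}$ from every row makes $F^*$ nonempty. The old sets Z and $Z_\varepsilon$ are recovered by fixing its interval at zero. Suppose further that the constraints $y\in B$ are appended and the cost is $x_{N+1}+z^+_{N+1}$. Then the optimum of (1) is zero exactly when B is flexible. Hardness of the test therefore carries over to (1).

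## THREE TYPES OF PERTURBATION SET

The polytope P is *aligned* if, for each $y\ge0$, one array $D\in P$ maximizes all components of $Dy$ at once. Equivalently, $h(\cdot,y)$ is linear on the nonnegative orthant for each $y\ge0$.

It is *curved* if, for some $\pi>0$ and $y>0$, the maximizers of $\pi Dy$ form an edge $[V,W]$ with $\operatorname{rank}(V-W)\ge2$. A segment counts as its own edge. If P is not curved, it is *flat*.

**Proposition 1.** If P is flat, the nonnegative orthants of π and y can be covered by finitely many rational polyhedral cones C and K, respectively, so that on each product $C\times K$ one vertex of P maximizes $\pi Dy$. In particular, $h(\cdot,y)$ is linear on each C for every $y\ge0$.

*Proof:* Consider the forms $\pi(V-W)y$ for all pairs of distinct vertices. A form of rank one is the product of a rational linear form in π and one in y. Cut the two open positive orthants by the zero sets of all these factors, and let C and K be two of the resulting open cells.

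A form of rank at least two is an irreducible polynomial. Two such forms which are not proportional therefore have a common zero set of codimension at least two. Remove all these common zero sets from $C\times K$. What remains is dense and connected.

Suppose two vertices V and W are both maximizers at a remaining point. Their difference has rank at least two, because no form of rank one vanishes on $C\times K$. A third maximizing vertex would give a second vanishing form of rank at least two. This form would not be proportional to the first, since three vertices are never collinear, and such points were removed. Hence the maximizers form the edge $[V,W]$, contrary to flatness.

The maximizing vertex is thus unique at each remaining point. It is locally constant, and so constant. By continuity it is a maximizer on the closure of $C\times K$. The closures of the cells are the required cones. ∎

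The next result shows that all curved polytopes contain the same local structure.

**Proposition 2.** If P is curved, there are rational vectors $\pi_0,\pi_1,y_0,y_1$, with $\pi_0\pm\pi_1\ge0$ and $y_0\pm y_1\ge0$, and a rational array $D_0$ such that

$$\max_{D\in P}\ (\pi_0+\sigma\pi_1)(D-D_0)(\mu y_0+ty_1)=|\sigma\mu-t|\tag{4}$$

whenever $|\sigma|\le1$ and $|t|\le\mu$. If P is only assumed not to be aligned, the same holds with $y_1=0$ and $t=0$.

*Proof:* Let π, y, V, and W be as in the definition of a curved polytope. Put $E=V-W$ and $D_0=(V+W)/2$. In a neighborhood of $(\pi,y)$ within the positive orthants, no other vertex is a maximizer. There

$$h(\pi,y)-\pi D_0y=\tfrac12|\pi Ey|$$

The vectors π with $\pi Ey=0$ form a space of dimension at least $m-1$. Those with $\pi E=0$ form a space of dimension at most $m-2$. Hence a small change in π preserves $\pi Ey=0$ and ensures $\pi E\ne0$. A small change in y likewise ensures $Ey\ne0$. Choose a rational $\pi_0$ near π, and then a rational $y_0$ near y with $\pi_0Ey_0=0$.

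Next choose rational $\pi_1$ and $y_1$ with $\pi_1Ey_0=1$ and $\pi_0Ey_1=-1$. Subtracting a multiple of $y_0$ from $y_1$ makes $\pi_1Ey_1=0$ and preserves these equations. Then

$$(\pi_0+\sigma\pi_1)E(\mu y_0+ty_1)=\sigma\mu-t$$

Multiply $\pi_1$ and $y_1$ by a rational $\eta>0$ so small that all pairs with $\mu=1$ and $|\sigma|,|t|\le1$ lie in the neighborhood. By homogeneity the left side of (4) is now $\eta|\sigma\mu-t|/2$. Multiplying $\pi_0$ and $\pi_1$ by $2/\eta$ gives (4).

Now suppose only that P is not aligned. By continuity, $h(\cdot,y_0)$ is nonlinear on the orthant for some rational $y_0>0$. It is convex and piecewise linear, so it has a rational breakpoint $\pi_0$ inside some rational segment of the orthant. Let $\pi_1$ be a short rational vector along that segment. Let V and W be vertices which are maximizers on the two sides, and put $D_0=(V+W)/2$. With $t=0$, the left side of (4) is a positive multiple of $|\sigma|\mu$. Rescaling $y_0$ completes the proof. ∎

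Note that the right side of (4) is not affine in σ. A curved polytope is therefore never aligned, and the three cases of Table 1 are exclusive and exhaustive.

## CONSTRUCTION OF MODELS

Identity (4) allows a class of max-min problems to be written as flexibility tests. Let $Q=\{s:Hs\le f\}$ and T be nonempty polytopes given by inequalities. For $s\in Q$ and $v\in T$, consider

$$\Phi(s,v)=\beta(s,v)+\sum_{r=1}^k|\sigma_r(s)\mu_r(v)-t_r(v)|\tag{5}$$

Here β is affine in each argument separately, and $\sigma_r,\mu_r,t_r$ are affine. It is required that $|\sigma_r|\le1$ on Q and $|t_r|\le\mu_r$ on T. A translation of v, left implicit below, places T in the nonnegative orthant.

**Proposition 3.** Suppose that P is curved, or that P is not aligned and all $t_r$ vanish. There are a P-model with k blocks and variables $(v,w)$, and a number U, with the following property. For each box B in the v variables, the box $\hat B=B\times\{0\le w\le U\}$ is flexible exactly when

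$$\text{for every }s\in Q\text{ there is }v\in B\cap T\text{ with }\Phi(s,v)\le0\tag{6}$$

For $0\le\varepsilon\le1$, the box $\hat B$ lies in $Z_\varepsilon$ if (6) holds with $\Phi+\kappa\varepsilon\sum_r\mu_r(v)$ in place of Φ. The constant $\kappa\ge1$ depends only on P. Real data are allowed, and for rational data the construction takes polynomial time.

*Proof:* Introduce vectors $y^r\in\mathbb R^n$ and $\rho^r\in\mathbb R^m$, writing each $\rho^r$ as a difference of nonnegative vectors. Impose

$$v\in T,\qquad y^r=\mu_r(v)y_0+t_r(v)y_1,\qquad(D_r-D_0)y^r\le\rho^r\tag{7}$$

The first two conditions imply $y^r\ge0$. Only the last rows are uncertain, and they form k disjoint blocks. Impose also

$$\beta(s,v)+\sum_r(\pi_0+\sigma_r(s)\pi_1)\rho^r\le0\quad\text{for all }s\in Q\tag{8}$$

The left side has the form $\varphi_0+\varphi s$, with $\varphi_0$ and φ affine in $(v,\rho)$. By linear programming duality, (8) is expressed by the certain constraints

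$$\lambda\ge0,\qquad\lambda H=\varphi,\qquad\varphi_0+\lambda f\le0$$

The vector w collects all variables other than v.

Fix $D=(D_1,\dots,D_k)$. The multipliers of $\rho^r$ in (8) are nonnegative, so one may take $\rho^r=(D_r-D_0)y^r$. Thus a point $v\in T$ extends to a feasible point exactly when $\Psi(s,D,v)\le0$ for all $s\in Q$, where

$$\Psi(s,D,v)=\beta(s,v)+\sum_r(\pi_0+\sigma_r(s)\pi_1)(D_r-D_0)y^r$$

In that event λ may be taken as a basic optimal dual solution. Since T and P are bounded, Cramer's rule gives a bound U on w. The bound can be chosen to serve for all $\varepsilon\le1$, and it has polynomial length for rational data.

If $B\cap T$ is empty, $\hat B$ is not flexible and (6) fails. Otherwise, Ψ is affine in each of its three arguments. With v ranging over $B\cap T$, two applications of the minimax theorem give

$$\max_D\min_v\max_s\Psi=\max_s\max_D\min_v\Psi=\max_s\min_v\max_D\Psi=\max_s\min_v\Phi$$

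The last step is (4). The box $\hat B$ is flexible exactly when the first quantity is nonpositive, which proves (6).

Enlarging P by $[-\varepsilon,\varepsilon]^{m\times n}$ increases $\max_D\Psi$ by

$$\varepsilon\sum_r\|\pi_0+\sigma_r(s)\pi_1\|_1\|y^r\|_1\le4\varepsilon\|\pi_0\|_1\|y_0\|_1\sum_r\mu_r(v)$$

This gives the assertion about $Z_\varepsilon$. ∎

Note that the blocks remain independent, although the functions $\sigma_r$ may share variables. The certain rows supply the coupling.

The size bounds will use the following theorem of Braun et al. (2015). Consider a nonnegative matrix indexed by pairs $\zeta,\chi\in\{0,1\}^\nu$. Suppose its entry is 2 when $\zeta\cdot\chi=0$ and 1 when $\zeta\cdot\chi=1$. Then every expression of it as a sum of nonnegative rank-one matrices has $2^{\Omega(\nu)}$ terms.

The next construction stores one binary digit in a block which is not aligned, and any number of digits in a curved block. The idea of enforcing many digits through a single square is due to Matsui (1996).

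**Proposition 4.** Consider either of two situations:

1. P is not aligned, $\nu=k$, and $L=3\nu$.
2. P is curved, $\nu=kq$ for a positive integer q, and $L=15\nu\,16^q$.

In time polynomial in ν one can construct a P-model with k blocks and $M+N=O(\nu^2)$ having these properties:

(a) Deciding whether every cut in a given graph on ν vertices has at most a given number of edges reduces to its flexibility test.

(b) If $0\le\varepsilon\le1/(\kappa kL)$, every ε-formulation has size $2^{\Omega(\nu)}$.

*Proof:* Let Q consist of the symmetric $\nu\times\nu$ arrays X, with diagonal $\xi\in[0,1]^\nu$, which satisfy the inequalities of McCormick (1976),

$$\max(0,\xi_i+\xi_j-1)\le X_{ij}\le\min(\xi_i,\xi_j)$$

Put $d_i=\xi_i(1-\xi_i)$. In the identity

$$X_{ij}-\xi_i\xi_j=(1-\xi_i)X_{ij}-\xi_i(\xi_j-X_{ij})$$

both products on the right lie in $[0,d_i]$. Consequently,

$$|X_{ij}-\xi_i\xi_j|\le d_i\tag{9}$$

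Let ζ be a binary vector nearest to ξ. Then $|\xi_i-\zeta_i|\le2d_i$, so $|X_{ij}-\zeta_i\zeta_j|\le3d_i+2d_j$. The sum of these errors is at most $5\nu\sum_id_i$.

Call R a *penalty* if $R(X)\ge5\nu\sum_id_i$ on Q and $R(\zeta\zeta^T)=0$ for all binary ζ. For any penalty and any array Y with entries in $[-1,1]$, it follows that

$$\max_{X\in Q}[\langle Y,X\rangle-R(X)]=\max_{\zeta\in\{0,1\}^\nu}\zeta^TY\zeta=:\operatorname{opt}(Y)\tag{10}$$

In both situations X plays the part of s. The vector v includes $Y\in[-1,1]^{\nu\times\nu}$ and $\theta\in[0,\nu+2]$, and the box B fixes these coordinates.

In situation 1 take

$$R(X)=L\sum_i(1-|2\xi_i-1|),\qquad\Phi=\langle Y,X\rangle-\theta-R(X)$$

Here R is a penalty because $1-|2\xi_i-1|\ge2d_i$. The function Φ has the form (5), with $\sigma_r=2\xi_r-1$, $\mu_r=L$, and $t_r=0$.

In situation 2 divide the indices into k groups of q. Number the indices in group r as $1,\dots,q$, and set

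$$\sigma_r=\sum_i4^{-i}\xi_i,\qquad\omega_r=\sum_{i,j}4^{-i-j}X_{ij}$$

with sums over that group. Since $X_{ii}-\xi_i^2=d_i$, inequality (9) gives

$$\omega_r-\sigma_r^2\ge\sum_i16^{-i}d_i\Big(1-2\sum_{j>i}4^{i-j}\Big)\ge\frac{16^{-q}}3\sum_id_i$$

Also $\omega_r=\sigma_r^2$ when $X=\zeta\zeta^T$. Hence $R=L\sum_r(\omega_r-\sigma_r^2)$ is a penalty. Append to v variables $\tau_r\in[-1,1]$, which B leaves free in that interval, and take

$$\Phi=\langle Y,X\rangle-\theta+L\sum_r\big(\sigma_r\tau_r-\omega_r+|\sigma_r-\tau_r|\big)$$

This has the form (5), with $\mu_r=L$ and $t_r=L\tau_r$. Since $|\sigma_r|\le1$, its minimum over τ occurs at $\tau_r=\sigma_r$. That minimum is $\langle Y,X\rangle-\theta-R(X)$.

Apply Proposition 3. In either situation the model has $O(\nu^2)$ rows and columns, and the box $\hat B(Y,\theta)$ depends affinely on $(Y,\theta)$. Outside the stated ranges of Y and θ this box is not in Z. Within them, (10) gives

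$$\hat B(Y,\theta)\in Z\iff\operatorname{opt}(Y)\le\theta\tag{11}$$

$$\operatorname{opt}(Y)+\kappa\varepsilon kL\le\theta\ \Longrightarrow\ \hat B(Y,\theta)\in Z_\varepsilon\tag{12}$$

If Y is the Laplacian of a graph divided by ν, then $\nu\operatorname{opt}(Y)$ is the size of a maximum cut. This proves (a).

For (b), substitute $\hat B(Y,\theta)$ into an ε-formulation of size S. The result is a formulation of size at most S of a set of pairs $(Y,\theta)$. By (11), every inequality $\theta-\zeta^TY\zeta\ge0$ is valid on this set. Following Fiorini et al. (2015), put $Y_\chi=2\operatorname{diag}(\chi)-\chi\chi^T$ for binary χ. Its entries lie in $[-1,1]$, and

$$\zeta^TY_\chi\zeta=1-(1-\zeta\cdot\chi)^2\le1$$

By (12), the set contains every point $(Y_\chi,2)$. The slack of inequality ζ at point χ is $1+(1-\zeta\cdot\chi)^2$.

By Farkas' lemma, the slack of a valid inequality is a nonnegative combination of the constant 1 and the S slacks of the formulation. The matrix of slacks is therefore a sum of $S+1$ nonnegative matrices of rank at most one, as in Yannakakis (1991). The theorem of Braun et al. gives $S+1\ge2^{\Omega(\nu)}$. ∎

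## SET OF FLEXIBLE BOXES

The three cases can now be treated in turn.

### Case 1: Aligned Perturbations

**Proposition 5.** The equality $Z=Z^*$ holds for all P-models if and only if P is aligned. In that case Z has a formulation of size $O(M+N)$, and the flexibility test is polynomial.

*Proof:* If P is aligned, $G(\cdot,y)$ is linear on the whole orthant. Condition (3), with the unit vectors as generators, says that B meets $F^*$. The set $F^*$ is described by writing each uncertain row once for each vertex of P. This gives the size bound and the polynomial test.

If P is not aligned, use Proposition 2 and consider the model with one block

$$y=y_0,\qquad(D-D_0)y\le\rho,\qquad\pi_0\rho\le\theta$$

By (4), every D admits $\theta=0$ with ρ in a fixed bounded set. A permanently feasible point must satisfy $(\pi_0\pm\pi_1)\rho\ge1$, and so $\theta\ge1$. Thus $Z\ne Z^*$. ∎

### Case 2: Flat Perturbations Which Are Not Aligned

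**Proposition 6.** Let P be flat and not aligned, and let γ be the number of cones C in Proposition 1.

(a) For every P-model, Z has a formulation of size $O(\gamma^k(M+N))$.

(b) For some P-models with $M+N=O(k^2)$, every formulation of Z has size $2^{\Omega(k)}$. The same holds for ε-formulations with $\varepsilon\le1/(3\kappa k^2)$.

(c) The flexibility test is coNP-complete. It is polynomial for each fixed k.

*Proof:* Choose one cone $C_r$ for each block, and let

$$\Pi=\{\pi\ge0:\pi^r\in C_r\text{ for all }r\}$$

These $\gamma^k$ cones cover the orthant, and $G(\cdot,y)$ is linear on each. Each is generated by the generators of the $C_r$ together with the unit vectors of the remaining rows. There are $O(M)$ generators, and each involves at most one block. Thus each condition $G(g,y)\le0$ amounts to at most one linear inequality per vertex of P. Writing (3) with a separate copy of y for each Π proves (a).

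A box fails the test exactly when one of these $\gamma^k$ linear systems is infeasible. This gives membership in coNP and the claim for fixed k. Part (b) and coNP-hardness follow from situation 1 of Proposition 4, since maximum cut is NP-hard. ∎

### Case 3: Curved Perturbations

**Proposition 7.** Let P be curved. There are positive constants $\gamma_0$, $\gamma_1$, and $\varepsilon_0$, depending only on P, for which the following hold.

(a) For $0<\varepsilon\le1$, every P-model has an ε-formulation of size at most $3(\gamma_0/\varepsilon)^{k\dim P}(M+N)$.

(b) For every $k\ge1$ and $0<\varepsilon\le\varepsilon_0k^{-4}$, some P-model with k blocks and $M+N=O(k^2\log^2(1/\varepsilon))$ has no ε-formulation of size below $(1/\varepsilon)^{\gamma_1k}$.

*Proof:* Choose at most $(\gamma_0/\varepsilon)^{\dim P}$ points of P so that every member of P is within $\varepsilon/2$ of one of them in all entries. Add $\varepsilon/2$ to every entry of each chosen point, and call the results scenarios. Each scenario lies in the enlarged polytope, and each member of P is entrywise below some scenario.

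For every assignment of scenarios to blocks, require a separate feasible point in the box. Every box in $Z_\varepsilon$ meets this requirement. Since $y\ge0$, every box meeting it lies in Z. This proves (a).

For (b), use situation 2 of Proposition 4 with $q=\lfloor\frac1{10}\log_2(1/\varepsilon)\rfloor$. Then $q16^q\le32^q\le\varepsilon^{-1/2}$. For sufficiently small $\varepsilon_0$,

$$\kappa\varepsilon kL=15\kappa k^2\varepsilon\,q16^q\le15\kappa\sqrt{\varepsilon_0}\le1$$

Decreasing $\varepsilon_0$ if necessary, q exceeds any prescribed constant and is at least $\frac1{20}\log_2(1/\varepsilon)$. The bound $2^{\Omega(kq)}$ then gives (b). ∎

It remains to consider exact descriptions. The class ∀ℝ consists of the problems reducible in polynomial time to the unsolvability of a real polynomial system. It contains coNP. Three published results will be used:

1. It is ∀ℝ-hard to decide that a system of strict quadratic inequalities has no solution in the unit cube. The inequalities may be taken to prescribe the orientations of triples of points in the plane (Mnëv, 1988; Shor, 1991).
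2. Every open semialgebraic set is a finite union of sets, each defined by finitely many strict polynomial inequalities (Bochnak et al., 1998, Theorem 2.7.2).
3. Some compact convex semialgebraic sets are not projections of feasible sets of semidefinite programs (Scheiderer, 2018).

An *affine section* of Z means its inverse image under an affine map.

**Proposition 8.** Let P be curved.

(a) With one block, Z need not be a polyhedron, and the flexibility test is coNP-hard.

(b) With k unrestricted, the test is ∀ℝ-complete.

(c) Every nonempty compact convex semialgebraic set is an affine section of Z for some P-model with real data. In particular, Z need not have a semidefinite formulation of any size.

*Proof:* For (a), take $s,x,\theta\in[0,1]$, $\tau\in[-1,1]$, and

$$\Phi=2sx-\theta-s\tau+|s-\tau|$$

Let the box fix x and θ and leave τ free. The minimum over τ is $2sx-s^2-\theta$. By Proposition 3, the box is flexible exactly when $\theta\ge x^2$. Thus Z has a section which is not polyhedral. Hardness follows from Proposition 4(a) with $k=1$ and $q=\nu$. That reduction uses coefficients with $O(\nu)$ binary digits.

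For (b) and (c), criterion (6) is first extended to functions

$$\Phi(s,v)=\sum_jp_j(s)v_j\tag{13}$$

where the $p_j$ are polynomials, s ranges over a unit cube, and T lies in the nonnegative orthant. Terms free of v are included by fixing one coordinate at one.

For each term $a\,s_{i_1}\cdots s_{i_d}v_j$ with $d\ge1$, put $\tau_0=v_j$. Add to T new variables with $\tau_0\ge\tau_1\ge\dots\ge\tau_d\ge0$, and leave them free in the box. Replace the term by

$$a\tau_d+|a|\sum_{e=1}^d|s_{i_e}\tau_{e-1}-\tau_e|$$

Since $0\le s\le1$, telescoping shows that the sum is at least $|\tau_d-s_{i_1}\cdots s_{i_d}v_j|$. The replacement is therefore never below the original term. It equals that term when $\tau_e=s_{i_e}\tau_{e-1}$ for all e. It has the form (5) and uses d blocks. Hence (6) can be realized for (13), in polynomial time when the degrees are bounded and the data rational.

For (b), let the $p_j$ be quadratic, let T be the unit simplex, and let B contain T. Condition (6) says that no s in the cube makes all the $p_j(s)$ positive. Result 1 gives hardness. For membership, a box fails the test exactly when some admissible δA and some $\pi\ge0$ satisfy

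$$\sum_j\min(l_jw_j,\,u_jw_j)>\pi b,\qquad w=\pi(A+\delta A)$$

Replacing each minimum by a variable bounded above by both arguments gives a real polynomial system of polynomial size.

For (c), translate the given set Γ into $[0,\Lambda]^e$, and define

$$\ell_s(x)=(2s_0-1)+\sum_{j=1}^e(2s_j-1)x_j$$

The set of s for which $\ell_s<0$ on Γ is semialgebraic. It is open because Γ is compact. By result 2, it is a finite union of pieces $O_i=\{s:p_{ij}(s)>0\text{ for all }j\}$. Put $L=1+e\Lambda$ and take

$$\Phi=\sum_i\lambda_i\Big[\lambda_i\ell_s(x)+\sum_jv_{ij}\big(p_{ij}(s)-\lambda_i\big)\Big]$$

Here $(s,\lambda)$ ranges over a unit cube, while $x\in[0,\Lambda]^e$ and $v_{ij}\in[0,L]$. The box fixes x and leaves the $v_{ij}$ free. On these ranges $|\ell_s(x)|\le L$.

Suppose $x\in\Gamma$. If $s\in O_i$, the ith bracket is made nonpositive by taking all $v_{ij}=0$. Otherwise some $p_{ij}(s)\le0$. Taking that $v_{ij}=L$ and the others zero bounds the bracket by $\lambda_i(\ell_s(x)-L)\le0$. The box is therefore flexible.

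Suppose $x\in[0,\Lambda]^e$ lies outside Γ. Strict separation and scaling give an s in the cube, belonging to some $O_i$, with $\ell_s(x)>0$. Choose $\lambda_i\in(0,1]$ no larger than any $p_{ij}(s)$, and set the other components of λ to zero. Then $\Phi>0$ for all $v_{ij}\ge0$, so the box is not flexible. Points outside $[0,\Lambda]^e$ are excluded by T.

Thus Γ is an affine section of Z. A semidefinite formulation of Z would give one of Γ, and result 3 completes the proof. ∎

## ROW AND COLUMN DEPENDENCE

The perturbation sets of Friedman and Reklaitis have the form

$$P(\alpha)=\{D\in\mathcal L:|D_{ij}|\le\alpha_{ij}\}$$

The linear space $\mathcal L$ is defined by at most one equation for each row and each column, with zeros at the positions known exactly. A product of such sets on disjoint rows and columns is again of this form. The models constructed above from $P(\alpha)$ therefore stay within their framework.

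Call a nonzero member of $\mathcal L$ *elementary* if its support is minimal.

**Proposition 9.** The polytope $P(\alpha)$ is flat for all rational $\alpha\ge0$ if and only if every elementary array with entries of both signs has rank one.

*Proof:* Consider an edge with direction E. The members of $\mathcal L$ which vanish at every position held at a bound along that edge form a line. Hence E is elementary. If the edge maximizes $\pi Dy$ with $\pi,y>0$, then $\pi Ey=0$, so E has entries of both signs. This proves sufficiency.

Conversely, let E be a rational elementary array of rank at least two, with entries of both signs. For $\alpha_{ij}=|E_{ij}|$, minimality of the support gives $P(\alpha)=[-E,E]$. The form $\pi Ey$ takes both signs on positive pairs, so it vanishes at one of them. Thus $P(\alpha)$ is curved. ∎

Independent and row dependent variations are aligned, since each row can be maximized separately. For these, no cheaper flexibility exists than that found by Friedman and Reklaitis.

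If no uncertain coefficient lies in both a dependent row and a dependent column, every elementary array lies in one row or one column. The set is then flat. A single column with at least two uncertain entries and a fixed sum is not aligned, because each of those perturbations has a positive maximum. It belongs to Case 2.

The two balances $\delta a_{11}+\delta a_{12}=0$ and $\delta a_{12}+\delta a_{22}=0$, on three uncertain coefficients, give a segment in the direction

$$E=\begin{bmatrix}1&-1\\0&1\end{bmatrix}$$

This segment is curved, so all the lower bounds of Case 3 apply to it.

Note that the type can depend on the ranges as well as on the equations. Fix all row and column sums and let every $\alpha_{ij}=1$. If $\bar\pi$ and $\bar y$ are the medians of π and y, then $\pi Dy=\sum(\pi_i-\bar\pi)(y_j-\bar y)D_{ij}$. When each vector has distinct components, the signs of these products form an admissible array. By continuity,

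$$h(\pi,y)=\sum_i|\pi_i-\bar\pi|\ \sum_j|y_j-\bar y|$$

This is linear in π once the order of its components is fixed. The proof of Proposition 6(a) shows that Z is always polyhedral, so P is flat by Proposition 8(a). In the $3\times3$ case, reducing the diagonal ranges to zero leaves a segment of rank two, which is curved.

## EXAMPLE

A plant processes a total of 100 units of two feeds, in amounts $y_1$ and $y_2$. Its two products are limited to 45 and 40 units. An allowance $y_3$ raises both limits. The constraints are

$$\begin{aligned}(0.4+\delta a_{11})y_1+(0.5+\delta a_{12})y_2-y_3&\le45\\0.5\,y_1+(0.3+\delta a_{22})y_2-y_3&\le40\\y_1+y_2&=100\end{aligned}$$

Each perturbation lies within ±0.04. Let $c_3=c_3^+=1$ and let all other costs be zero. The nominal policy (50, 50, 0) is feasible, and problem (1) asks for the least allowance which must be reserved. Table 2 gives the answer with and without the two balances of the preceding section.

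TABLE 2. ALLOWANCE TO BE RESERVED

| Balances imposed | Case | Using $F^*$ | Exact |
|---|---|---|---|
| None | 1 | 42/13 ≈ 3.231 | 42/13 ≈ 3.231 |
| Row only | 1 | 18/17 ≈ 1.059 | 18/17 ≈ 1.059 |
| Column only | 2 | 42/13 ≈ 3.231 | 38/17 ≈ 2.235 |
| Both | 3 | 18/17 ≈ 1.059 | $5-\frac{10}3\sqrt2$ ≈ 0.286 |

To obtain these values, eliminate $y_1$. The worst excess of the second product is $10-0.16y_2$. That of the first is $-1+0.1y_2$ without the row balance, and $-5+0.1y_2+0.04|100-2y_2|$ with it. Minimizing the larger excess gives the entries for $F^*$. Proposition 5 then gives the first two exact entries.

For the other two, write $t=\delta a_{22}$. For each t the first excess increases with $y_2$ and the second decreases, and they cross within [0, 100]. With the column balance alone, their common value is

$$\frac{0.4-9t}{0.26-2t}$$

which is greatest at $t=-0.04$. With both balances it is

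$$5-\frac13\Big[100(0.1-t)+\frac1{2(0.1-t)}\Big]$$

which is greatest at the interior point $t=0.1-\sqrt2/20\approx0.0293$.

In the last case the permanently feasible set requires about 3.7 times the necessary allowance. Checking only the two extreme perturbations gives $2/9\approx0.222$, which is insufficient. The exact value is irrational, so it is not the optimum of any linear program with rational data.

## NOTATION

$A,b$ = nominal matrix and right-hand side

$B$ = box of policies, with bounds l and u

$D_r$ = perturbation of block r

$F(\ ),F^*$ = perturbed and permanently feasible sets

$G$ = greatest weighted constraint violation

$h$ = maximum of $\pi Dy$ over P

$k$ = number of blocks

$M,N$ = numbers of rows and columns in the model

$m,n$ = numbers of rows and columns in a block

$P$ = polytope of perturbations of one block

$Q,T$ = ranges of s and v in (5)

$Z,Z^*$ = flexible boxes, and boxes meeting $F^*$

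$Z_\varepsilon$ = boxes which remain flexible under a further error ε

$\nu$ = number of binary digits encoded

$\pi$ = row vector of multipliers

$\Phi$ = function defining a max-min problem

## LITERATURE CITED

Alefeld, G., V. Kreinovich, and G. Mayer, "The Shape of the Solution Set for Systems of Interval Linear Equations with Dependent Coefficients," *Math. Nachr.*, **192**, 23 (1998).

Awasthi, P., V. Goyal, and B. Y. Lu, "On the Adaptivity Gap in Two-Stage Robust Linear Optimization under Uncertain Packing Constraints," *Math. Program.*, **173**, 313 (2019).

Ben-Tal, A., A. Goryashko, E. Guslitzer, and A. Nemirovski, "Adjustable Robust Solutions of Uncertain Linear Programs," *Math. Program.*, **99**, 351 (2004).

Ben-Tal, A., and A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone," *Math. Oper. Res.*, **26**, 193 (2001).

Bertsimas, D., V. Goyal, and B. Y. Lu, "A Tight Characterization of the Performance of Static Solutions in Two-Stage Adjustable Robust Linear Optimization," *Math. Program.*, **150**, 281 (2015).

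Bochnak, J., M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin (1998).

Bodirsky, M., P. Jonsson, and T. von Oertzen, "Essential Convexity and Complexity of Semi-Algebraic Constraints," *Log. Methods Comput. Sci.*, **8**, No. 4 (2012).

Boveroux, L., M. Carvalho, A. Lodi, and Q. Louveaux, "On the Complexity of Linear Programs with Parametric Constraint Matrices," arXiv:2610.20422 (2026).

Braun, G., S. Fiorini, S. Pokutta, and D. Steurer, "Approximation Limits of Linear Programs (Beyond Hierarchies)," *Math. Oper. Res.*, **40**, 756 (2015).

Fiorini, S., S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential Lower Bounds for Polytopes in Combinatorial Optimization," *J. ACM*, **62**, Article 17 (2015).

Friedman, Y., and G. V. Reklaitis, "Flexible Solutions to Linear Programs under Uncertainty: Inequality Constraints," *AIChE J.*, **21**, 77 (1975a).

———, "Flexible Solutions to Linear Programs under Uncertainty: Equality Constraints," *AIChE J.*, **21**, 83 (1975b).

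Grand-Clément, J., N. Si, and S. Wang, "Dynamic Programming-Compatible Uncertainty Sets in Robust Markov Decision Processes," arXiv:2411.08435 (2024).

Leclère, V., "When Is Affine Recourse Universally Exact in Two-Stage Robust Linear Programs?" arXiv:2612.13389 (2026).

Matsui, T., "NP-Hardness of Linear Multiplicative Programming and Related Problems," *J. Global Optim.*, **9**, 113 (1996).

McCormick, G. P., "Computability of Global Solutions to Factorable Nonconvex Programs: Part I," *Math. Program.*, **10**, 147 (1976).

Miltzow, T., and R. F. Schmiermann, "On Classifying Continuous Constraint Satisfaction Problems," *TheoretiCS*, **3** (2024).

Mnëv, N. E., "The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties," *Lecture Notes in Math.*, **1346**, 527 (1988).

Popova, E. D., "Improved Enclosure for Some Parametric Solution Sets with Linear Shape," *Comput. Math. Appl.*, **68**, 994 (2014).

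Poss, M., J. Kurtz, M. Goerigk, and D. Henke, "The Complexity Landscape of Robust (Integer) Linear Programming," arXiv:2608.21574 (2026).

Scheiderer, C., "Spectrahedral Shadows," *SIAM J. Appl. Algebra Geom.*, **2**, 26 (2018).

Shor, P. W., "Stretchability of Pseudolines Is NP-Hard," *DIMACS Ser. Discrete Math. Theoret. Comput. Sci.*, **4**, 531 (1991).

Yannakakis, M., "Expressing Combinatorial Optimization Problems by Linear Programs," *J. Comput. System Sci.*, **43**, 441 (1991).
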